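\documentclass[a4paper,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\newcommand{\bo}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}
\begin{frontmatter}
\title{Empirical kernel-based sensitivity indices: a correction and a derivative-free proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Kernel-based sensitivity indices rank the inputs that govern a prescribed behavior of a model. Lamboni (2023) states that their plug-in estimators are consistent and asymptotically normal. We show that both assertions are false in the stated generality, so the theorem has no proof at full strength. We prove a corrected theorem, with the same estimators and limiting variances, from one convexity inequality and without differentiating the kernel. Consistency is obtained under an integrability condition that is automatic for all the kernels used in that paper. Normality is obtained under a second-moment condition when the inner sample outgrows the sample used for the numerator. This condition on the sizes is necessary already for a polynomial of two uniform inputs. The other theorem of that paper, on the distribution of the target inputs, is proved in full in a few lines.
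\end{abstract}
\end{frontmatter}

\section{Introduction}
Users of a computer model often care about one of its behaviors, such as its response within a safe domain. Lamboni \cite{lamboni} describes such a behavior by a weighted distribution of the inputs, and measures the effects of the inputs by applying a kernel to sensitivity functionals (SFs). The resulting indices are estimated in two stages. An inner sample of size $m_1$ estimates the SFs. Outer samples of sizes $m$ and $M$ then estimate the numerator and the denominator of an index.

The main statistical result, Theorem~2 of \cite{lamboni}, asserts that these estimators are i) consistent, and ii) asymptotically normal at rate $\sqrt m$ when $m/M\to0$ and $m_1/M\to0$. The only argument we know for it is the outline in \cite[Appendix~D]{lamboni}, which combines a Taylor expansion of the kernel with the central limit theorem. However, the summands all share the inner sample. They carry a common error, typically of order $m_1^{-1/2}$, which need not vanish after multiplication by $\sqrt m$.

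Such errors are well known in nested simulation (\cite{gordy,rainforth}). The closest work is that of Zhang, Feng, Liu and Wang \cite{zhang}, who also reuse one inner sample. Their central limit theorem (Theorem~4.7 there) has a second variance component due to that sample. They treat scalar outer functions with a bounded second derivative, and two non-smooth functions under conditions on joint densities. From this literature we borrow the idea of comparing an estimator with its ideal version, in which the inner expectations are exact.

Our paper makes this comparison by convexity, which \cite{lamboni} already assumes. A single bound gives both consistency and normality, for first-order and total indices alike. No gradient, Taylor remainder or separate treatment of non-smooth kernels is needed. The result falls short of the printed statement by three added hypotheses:
\begin{itemize}
\item for consistency, an integrability condition (A3), which is automatic for the kernels used in \cite{lamboni} and cannot be dropped in general;
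\item for normality, a second-moment condition (A4), which in particular makes the limiting variances finite and which we do not claim to be the weakest possible;
\item for normality, the condition $m/m_1\to0$, which cannot be weakened in general.
\end{itemize}
In return, we drop the differentiability of the kernel and the condition $m_1/M\to0$.

Section~\ref{sec:target} treats the target inputs and proves Theorem~1 of \cite{lamboni}. Section~\ref{sec:effects} writes the SFs as differences of averages and gives the convexity inequality. Section~\ref{sec:est} states the corrected theorem, Section~\ref{sec:test} gives the counterexamples, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices. No result of \cite{lamboni} is used.

\section*{General notations}
The inputs $\bo X=(X_1,\dots,X_d)$ have marginal distribution functions (CDFs) $F_j$, marginal densities $\rho_j$ and copula density $c$. We put $F_j^{-1}(t):=\inf\{x:F_j(x)\ge t\}$. A subset $u\subseteq\{1,\dots,d\}$ is fixed, with complement $\sim\! u$. The vectors $\bo Y\sim\prod_jF_j$ and $\bo U\sim\mathcal U(0,1)^{d-|u|}$ are independent. A prime on a random vector marks an independent copy, and $|\cdot|$ is the Euclidean norm. All functions are measurable.

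\section{Distribution of the target inputs}\label{sec:target}
A behavior is specified by a weight $w\ge0$ with $0<\E[w(\bo X)]<\infty$. Rescaling $w$ changes none of the indices, their estimators or the limiting variances, so we take $\E[w(\bo X)]=1$. The target inputs $\bo X^w$ then have the density
\begin{equation}\label{eq:dens}
w_e(\bo x)\prod_{j=1}^d\rho_j(x_j),\qquad w_e(\bo x):=w(\bo x)\,c\big(F_1(x_1),\dots,F_d(x_d)\big).
\end{equation}
List the coordinates in $\sim\! u$ in any order, and put $q(\bo t):=(F_j^{-1}(t_j))_{j\notin u}$.

\begin{theorem}[Theorem 1 of \cite{lamboni}]\label{th:cdf}
Suppose that $0<\E[w_e(\bo x_u,\bo Y_{\sim u})]<\infty$, as is the case for almost every value $\bo x_u$ of $\bo X^w_u$. For $\bo t\in(0,1]^{d-|u|}$, let $\bo V$ be uniform on $\prod_{j\notin u}(0,t_j)$, and put
\[
W(\bo t;\bo x_u):=\frac{\E[w_e(\bo x_u,q(\bo V))]}{\E[w_e(\bo x_u,\bo Y_{\sim u})]}\prod_{j\notin u}t_j ,
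\]
with $W:=0$ if some $t_j=0$. Then $W(\cdot\,;\bo x_u)$ is a CDF on the unit cube, and the CDF of $\bo X^w_{\sim u}$ given $\bo X_u^w=\bo x_u$ is $W\big((F_j(x_j))_{j\notin u};\bo x_u\big)$.
\end{theorem}
\begin{proof}
Since $q(\bo U)$ has the law of $\bo Y_{\sim u}$, the function $w_e(\bo x_u,q(\cdot))/\E[w_e(\bo x_u,\bo Y_{\sim u})]$ is the density of a vector $\bo R$ on the cube, and $q(\bo R)$ has a density proportional to $w_e(\bo x_u,\cdot)\prod_{j\notin u}\rho_j$. By \eqref{eq:dens}, this is the conditional density of $\bo X^w_{\sim u}$. An integral over a box is a mean times a volume, so $W$ is the CDF of $\bo R$. Finally, $F_j^{-1}(R_j)\le x_j$ if and only if $R_j\le F_j(x_j)$.
\end{proof}
This is the quantile transformation of \cite[Appendix~B]{lamboni}, applied once to a random vector. The strict monotonicity of $F_j$ invoked there is not needed.

\section{Effects of the target inputs}\label{sec:effects}
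\subsection{Sensitivity functionals as differences of averages}
Let $f:\R^d\to\R^n$ satisfy $\E|f(\bo X^w)|<\infty$, so that the SFs are defined. Let $r$ be a dependency model: with $\bo U$ independent of $\bo X^w_u$, the vector $(\bo X_u^w,r(\bo X_u^w,\bo U))$ has the law of $\bo X^w$. The centered output is
\[
f^c(\bo x,\bo t):=f(\bo x,r(\bo x,\bo t))-\E[f(\bo X^w)],\qquad \bo x\in\R^{|u|},\quad \bo t\in(0,1)^{d-|u|}.
\]
Let $Q$ be the law of $(\bo X^w_u,\bo U)$, and put $\bo Z:=(\bo Y_u,\bo U)$ and $\omega:=w_e(\bo Y)$. By \eqref{eq:dens},
\begin{equation}\label{eq:Q}
Q(v):=\int v\,dQ=\E[\omega\,v(\bo Z)].
\end{equation}
We average a function $v(\bo x,\bo t)$ over neither, one or both of its arguments:
\[
T_0v:=v,\qquad T_1v:=\E[v(\bo x,\bo U)],\qquad T_2v:=\E[v(\bo X^w_u,\bo t)],\qquad T_3v:=Q(v).
\]
Note that $Q(T_av)=Q(v)$. The first-order SF $f_u^{fo}$, the total SF $f_u^{tot}$ and $f^c$ all have the form
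\begin{equation}\label{eq:h}
h=(T_a-T_b)f^c,\qquad\text{with } (a,b)=(1,3),\ (0,2),\ (0,3)\text{ respectively.}
\end{equation}

\subsection{Kernel-based sensitivity indices}
For a kernel $k$ on $\R^n$ and $h$ as in \eqref{eq:h}, put
\[
K_h:=k\big(h(\bo Z),h(\bo Z')\big)\,\omega\omega',\qquad D_h:=\E[K_h],\qquad\sigma_h:=\mathbb V[K_h].
\]
We abbreviate the subscript $f^c$ to $c$. By \eqref{eq:Q}, the ratio $S_h:=D_h/D_c$ is the first-order index $S_u^k$ of \cite{lamboni} when $h=f_u^{fo}$, and the total index $S^k_{T_u}$ when $h=f_u^{tot}$. There, $D_c$ is written $\mu_c^k$, and $\sigma_h$ is written $\sigma_u^{fo}$ or $\sigma_u^{tot}$. The standing assumptions of \cite{lamboni} are as follows.

\medskip\noindent
(A1): $k$ is symmetric, positive definite and convex in each argument, and $k(\bo y,\bo 0)=0$.

\noindent
(A2): $0<D_c<\infty$.

\medskip\noindent
Our two moment conditions are as follows.

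\medskip\noindent
(A3): there is a convex non-decreasing $\psi:\R_+\to\R_+$ with $\psi(s)\ge s$ and $k(\bo y,\bo y)\le\psi(|\bo y|)^2$, such that $\Gamma:=\psi(1+2|f^c|)$ satisfies $Q(\Gamma)<\infty$.

\noindent
(A4): moreover $\|\Gamma\|<\infty$, where $\|v\|^2:=\E\big[(\omega+\omega^2)\,|v(\bo Z)|^2\big]$.

\begin{rem}\label{rem:A3}
The kernels used in \cite{lamboni} are $k_p(\bo y,\bo y')=\|\bo y\|_p^p\|\bo y'\|_p^p$, where $\|\cdot\|_p$ is the $\ell_p$-norm and $p\ge1$, and the quadratic kernel $\langle\bo y,\bo y'\rangle^2$, for which we set $p=2$. For all of them, (A2) implies (A3) with $\psi(s)=C(1+s)^p$ and $C$ large. It suffices to see that $Q(|f^c|^p)<\infty$. For $k_p$, we have $D_c=Q(\|f^c\|_p^p)^2$. For the quadratic kernel, the matrix $\Sigma_L:=Q\big(f^c(f^c)^{\top}\bo 1_{|f^c|\le L}\big)$ satisfies $(\operatorname{tr}\Sigma_L)^2\le n\operatorname{tr}(\Sigma_L^2)\le nD_c$, and we let $L\to\infty$. For these kernels and bounded $w_e$, (A4) reduces to $\E|f(\bo X^w)|^{2p}<\infty$.
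\end{rem}

The next lemma replaces the Taylor expansion. Its proof is the classical chord argument showing that convex functions are locally Lipschitz (\cite[Section~10]{rockafellar}).

\begin{lemma}\label{lem:chord}
Assume (A1), and let $\psi$ be as in (A3). For $\bo y,\bo z\in\R^n$, put $\delta:=\min(1,|\bo z-\bo y|)$ and $G:=\psi(1+|\bo y|)+\psi(1+|\bo z|)$. Define $\delta',G'$ likewise from $\bo y',\bo z'$. Then
\[
|k(\bo z,\bo z')-k(\bo y,\bo y')|\le(\delta+\delta')\,GG'.
\]
\end{lemma}
\begin{proof}
We change one argument at a time, so it suffices to show that $|k(\bo z,\bo v)-k(\bo y,\bo v)|\le\delta G\,\psi(|\bo v|)$ for all $\bo v$. The Cauchy--Schwarz inequality gives $|k(\bo y,\bo v)|\le\psi(|\bo y|)\psi(|\bo v|)$, which settles the case $\delta=1$. Otherwise $\bo z=\bo y+\delta\bo e$ with $|\bo e|=1$, and $|\bo y+\bo e|\le1+|\bo z|$. By convexity,
\[
k(\bo z,\bo v)-k(\bo y,\bo v)\le\delta\,[k(\bo y+\bo e,\bo v)-k(\bo y,\bo v)]\le\delta G\,\psi(|\bo v|).
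\]
Exchanging $\bo y$ and $\bo z$ completes the proof.
\end{proof}

\section{Estimating the kernel-based sensitivity indices}\label{sec:est}
The inner sample consists of the first $m_1$ terms of a sequence $(\bo Y_j,\bo U_j)$ of independent copies of $(\bo Y,\bo U)$. With $\omega_j:=w_e(\bo Y_j)$ and sums over $j\le m_1$, the empirical averages are $\wh T_0v:=v$ and
\[
\wh T_1v:=\frac{\sum_j v(\bo x,\bo U_j)}{m_1},\qquad
\wh T_2v:=\frac{\sum_j\omega_jv(\bo Y_{j,u},\bo t)}{\sum_j\omega_j},\qquad
\wh T_3v:=\frac{\sum_j\omega_jv(\bo Y_{j,u},\bo U_j)}{\sum_j\omega_j}.
\]
Terms with zero weight are read as zero. If all the weights vanish, an event whose probability tends to zero, we set $\wh T_a:=T_a$ for $a=2,3$.

\begin{lemma}\label{lem:avg}
Let $a\in\{0,1,2,3\}$ and $m_1\to\infty$.

(i) If $Q(|v|)<\infty$, then almost surely $\wh T_av\to T_av$ both $Q$-almost everywhere and in $L^1(Q)$.

(ii) If $\E[\omega^2]$ and $\|v\|$ are finite, then $\|T_av\|<\infty$ and $\|\wh T_av-T_av\|=O_P(m_1^{-1/2})$.
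\end{lemma}
\begin{proof} See Appendix~\ref{app:avg}. \end{proof}

The functional \eqref{eq:h} is estimated by $\wh h:=(\wh T_a-\wh T_b)f^c$, in which the unknown mean of the output cancels. Let $\wh K_h$ be $K_h$ with $\wh h$ in place of $h$. Let $\wh D_h$ be the mean of $\wh K_h$ over an outer sample of $N$ independent copies of $(\bo Y,\bo U,\bo Y',\bo U')$, where $N=m$ for $f_u^{fo}$ and $f_u^{tot}$, and $N=M$ for $f^c$. The outer samples are independent of the inner one and may overlap each other. The estimators of \cite{lamboni} are exactly $\wh S_h:=\wh D_h/\wh D_c$ (taken to be zero if $\wh D_c=0$).

Theorem~2 of \cite{lamboni} asserts (i) below under (A1)--(A2) alone, for kernels that are differentiable almost everywhere. It asserts \eqref{eq:clt} when, in addition, $m/M\to0$ and $m_1/M\to0$. The corrected statement is the following.

\begin{theorem}\label{th:main}
Assume (A1)--(A3). Let $h\in\{f_u^{fo},f_u^{tot}\}$ and $m_1,m,M\to\infty$.

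(i) We have $\wh S_h\xrightarrow{P}S_h$.

(ii) If (A4) holds, $m/M\to0$ and $m/m_1\to0$, then $\sigma_h<\infty$ and
\begin{equation}\label{eq:clt}
\sqrt m\,\big(\wh S_h-S_h\big)\xrightarrow{D}\mathcal N\big(0,\ \sigma_h/D_c^2\big).
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

The same bound shows what remains true when $m$ and $m_1$ are unrelated, which covers the whole range of sizes considered in \cite{lamboni}. Write $\E_1$ for the expectation given the inner sample, and put $D_h^*:=\E_1[\wh K_h]$ and $S_h^*:=D^*_h/D_c^*$. Let $\wt D_h$ be the ideal version of $\wh D_h$, that is, the mean of $K_h$ over the same outer sample.

\begin{prop}\label{prop:all}
Assume (A1)--(A4). Let $h\in\{f_u^{fo},f_u^{tot}\}$ and $m_1,m,M\to\infty$ with $m/M\to0$. Then
\begin{equation}\label{eq:split}
\sqrt m\,(\wh S_h-S_h)=\frac{\sqrt m\,(\wt D_h-D_h)}{D_c}+\sqrt m\,(S_h^*-S_h)+o_P(1).
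\end{equation}
The first two terms on the right are independent, and the first tends in law to $\mathcal N(0,\sigma_h/D_c^2)$. The limit \eqref{eq:clt} holds if and only if $\sqrt m\,(S_h^*-S_h)\xrightarrow{P}0$.
\end{prop}
\begin{proof} See Appendix~\ref{app:all}. \end{proof}

\section{Test cases}\label{sec:test}
Two models show that the printed theorem needs correcting. Both have two independent inputs, with $X_2\sim\mathcal U(0,1)$, $u=\{1\}$, $w\equiv1$ and $r(x,t)=t$.

\subsection{Polynomial function ($d=2$, $n=1$)}
Take $X_1\sim\mathcal U(0,1)$, $f(\bo x)=(3x_1^2-1)\,x_2$ and the $\ell_1$-based kernel $k(y,y')=|y||y'|$. Then (A1)--(A4) hold, and $k$ is differentiable almost everywhere.

\begin{prop}\label{prop:poly}
For this model, let $m_1,m,M\to\infty$ with $m/M\to0$. For each of the two indices, \eqref{eq:clt} holds if and only if $m/m_1\to0$. For $m_1=m$, $M=m^2$ and $h=f_u^{fo}$,
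\[
\sqrt m\,(\wh S_h-S_h)\xrightarrow{D}\mathcal N\Big(0,\ \frac{329}{400}+\frac43\Big),\qquad\text{whereas}\qquad\frac{\sigma_h}{D_c^2}=\frac{329}{400}.
\]
\end{prop}
\begin{proof} See Appendix~\ref{app:poly}. \end{proof}

The sizes $m_1=m$ and $M=m^2$ satisfy the conditions of \cite{lamboni}. Thus part (ii) of the printed theorem is false.

\subsection{Linear function and exponential kernel ($d=2$, $n=1$)}
Let $X_1$ have a density proportional to $e^{-x^2}/(1+x^2)$. Take $f(\bo x)=x_1$ and $k(y,y')=\varphi(y)\varphi(y')$ with $\varphi(y):=e^{y^2}-1$. This kernel is smooth and satisfies (A1). All three functionals \eqref{eq:h} equal $x$, and $0<\E[\varphi(X_1)]<\infty$. Hence (A2) holds, and both indices equal $1$.

\begin{prop}\label{prop:exp}
For this model, there are sizes $m_1,m,M\to\infty$, with $m/m_1\to0$ and $m_1/M\to0$, along which both estimators tend to $0$ in probability.
\end{prop}
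\begin{proof}
All three estimated functionals equal $x-\overline Y$, where the inner mean $\overline Y$ of the first input is almost surely non-zero. For $s\ne0$ we have $\E[\varphi(X_1-s)]=\infty$, because $\int e^{-2sx}(1+x^2)^{-1}dx=\infty$. Fix $m$ and $m_1=m^2$. Given the inner sample, $\wh D_c$ is a mean of i.i.d.\ non-negative variables with infinite expectation, so it tends to infinity almost surely as $M\to\infty$. The numerators do not depend on $M$. We can therefore choose $M\ge m^3$ so large that $\PP(\wh S_h>1/m)\le1/m$ for both indices.
\end{proof}

Thus part (i) of the printed theorem is false, and (A3) cannot be deleted from Theorem~\ref{th:main}.

\section{Conclusion}\label{sec:con}
The SFs and their estimators are differences of averages. Convexity of the kernel therefore bounds the whole plug-in error, and the asymptotics reduce to those of a mean of independent variables. For the kernels used in \cite{lamboni}, consistency holds under the original assumptions. The stated normal limits hold under (A4) when $m$ is small compared with both $m_1$ and $M$. When $m$ is comparable to $m_1$, they can understate the variance.

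\begin{appendices}
\section{Proof of Lemma \ref{lem:avg}}\label{app:avg}
The case $a=0$ is trivial. Note that $\overline\omega:=m_1^{-1}\sum_j\omega_j\to1$ almost surely.

(i) By linearity, we may take $v$ scalar and non-negative. At $Q$-almost every point, the strong law of large numbers gives $\wh T_av\to T_av$ almost surely. By Fubini's theorem, almost surely this convergence holds $Q$-almost everywhere. The strong law also gives $Q(\wh T_av)\to Q(v)=Q(T_av)$. For non-negative integrable functions, convergence almost everywhere and convergence of the integrals imply convergence in $L^1$ (Scheff\'e's lemma, \cite{scheffe}).

(ii) For $a=1$, as $\bo U$ is independent of $\bo Y$, Jensen's inequality gives $\|T_1v\|\le\|v\|$. The formula for the variance of a mean gives $\E\|\wh T_1v-T_1v\|^2=\|v-T_1v\|^2/m_1$.

For $a=2,3$, the functions $T_av$ and $\wh T_av$ do not depend on $\bo x$. On such functions $\|\cdot\|^2=\kappa\,Q(|\cdot|^2)$, where $\kappa:=\E[\omega+\omega^2]$. Hence $\|T_av\|^2\le\kappa\|v\|^2$. At almost every $\bo t$, $\overline\omega\,(\wh T_av-T_av)$ is a mean of $m_1$ centered i.i.d.\ terms, so
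\[
\E\big\|\overline\omega\,(\wh T_av-T_av)\big\|^2=\frac{\kappa}{m_1}\,\E\big[\omega^2|(v-T_av)(\bo Z)|^2\big]\le\frac{\kappa}{m_1}\|v-T_av\|^2 .
\]
In each case, Markov's inequality gives the result.\qed

\section{Proof of Theorem \ref{th:main}}\label{app:main}
\emph{The bound.} Let $h$ be any of the three functionals \eqref{eq:h}. Put
\[
\delta:=\min(1,|\wh h-h|),\qquad H_0:=(T_a+T_b)\Gamma,\qquad H:=\tfrac12\big(T_a+T_b+\wh T_a+\wh T_b\big)\Gamma .
\]
We have $1+|h|\le\frac12(T_a+T_b)(1+2|f^c|)$, and at each point $\frac12(T_a+T_b)$ integrates against a probability measure. The same holds with hats. Jensen's inequality therefore gives
\[
\psi(1+|h|)\le H_0/2,\qquad\psi(1+|h|)+\psi(1+|\wh h|)\le H .
\]
The first inequality yields $|K_h|\le H_0(\bo Z)H_0(\bo Z')\,\omega\omega'$, so $K_h$ is integrable. The second, with Lemma~\ref{lem:chord}, yields
\begin{equation}\label{eq:key}
|\wh K_h-K_h|\le\big(\delta(\bo Z)+\delta(\bo Z')\big)H(\bo Z)H(\bo Z')\,\omega\omega' .
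\end{equation}
By \eqref{eq:Q}, the right side has conditional expectation $\Delta:=2\,Q(\delta H)\,Q(H)$ given the inner sample. Markov's inequality, applied conditionally, shows that for every outer size $N$ and every $\eta>0$,
\begin{equation}\label{eq:markov}
\PP\big(|\wh D_h-\wt D_h|>\eta\big)\le\E\big[\min(1,\Delta/\eta)\big].
\end{equation}

\emph{Part (i).} By Lemma~\ref{lem:avg}(i), almost surely $H\to H_0$ in $L^1(Q)$ and $\delta\to0$ $Q$-almost everywhere. Since $\delta\le1$, dominated convergence gives
\[
Q(\delta H)\le Q(|H-H_0|)+Q(\delta H_0)\to0 .
\]
Thus $\Delta\to0$ almost surely, and \eqref{eq:markov} gives $\wh D_h-\wt D_h\xrightarrow{P}0$. The law of large numbers gives $\wt D_h\xrightarrow{P}D_h$. This holds for all three functionals and $D_c>0$, so (i) follows.

\emph{Part (ii).} As $\Gamma\ge1+2|f^c|$, (A4) makes $\E[\omega^2]$ and $\|f^c\|$ finite. Lemma~\ref{lem:avg}(ii) then gives $\E[K_h^2]\le\|H_0\|^4<\infty$, $\|H\|=O_P(1)$ and, by the Cauchy--Schwarz inequality,
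\[
\Delta\le2\,\|\wh h-h\|\,\|H\|^2=O_P(m_1^{-1/2})=o_P(m^{-1/2}).
\]
By \eqref{eq:markov}, $\wh D_h=\wt D_h+o_P(m^{-1/2})$ for all three functionals. Now $\wt D_h$ is a mean of i.i.d.\ square-integrable variables. Hence $\sqrt m\,(\wh D_h-D_h)\xrightarrow{D}\mathcal N(0,\sigma_h)$ for the two numerators, while $\sqrt m\,(\wh D_c-D_c)\xrightarrow{P}0$ because $m/M\to0$. Slutsky's theorem, applied to
\begin{equation}\label{eq:ratio}
\wh S_h-S_h=\frac{(\wh D_h-D_h)-S_h(\wh D_c-D_c)}{\wh D_c},
\end{equation}
gives \eqref{eq:clt}.\qed

\begin{rem}
It is suggested in \cite{lamboni} that samples be pooled to estimate the denominator. Theorem~\ref{th:main} remains true if the sample of size $M$ reuses the inner points. Indeed, for $h=f^c$ the function $\delta$ is a constant bounded by $|\wh T_3f^c-T_3f^c|$, and $H\le(1+T_3\Gamma+\wh T_3\Gamma)\,\Gamma$. Averaging \eqref{eq:key} then gives $|\wh D_c-\wt D_c|\le\delta\cdot O_P(1)$, with no independence between the samples, and Lemma~\ref{lem:avg} bounds $\delta$ as required.
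\end{rem}

\section{Proof of Proposition \ref{prop:all}}\label{app:all}
Squaring \eqref{eq:key} gives $\E_1[(\wh K_h-K_h)^2]\le4\|\delta H\|^2\|H\|^2$. A $Q$-null set contributes nothing to $\|\cdot\|$, so Lemma~\ref{lem:avg} and dominated convergence give
\[
\|\delta H\|\le\|H-H_0\|+\|\delta H_0\|\xrightarrow{P}0 .
\]
Given the inner sample, $\wh D_h-\wt D_h$ is a mean of $N$ i.i.d.\ terms with expectation $D_h^*-D_h$. Chebyshev's inequality, applied conditionally, yields for all three functionals
\[
\wh D_h-D_h^*=\wt D_h-D_h+o_P(N^{-1/2}).
\]
Also $|D_h^*-D_h|\le\Delta\to0$. Identity \eqref{eq:ratio}, with $S_h^*,D_h^*,D_c^*$ in place of $S_h,D_h,D_c$, now gives \eqref{eq:split}.

The first term on the right of \eqref{eq:split} depends only on the outer sample and obeys the central limit theorem. The second depends only on the inner sample. Their characteristic functions therefore multiply. Since a Gaussian characteristic function has no zero, \eqref{eq:clt} holds exactly when the characteristic function of the second term tends to $1$, that is, when this term tends to $0$ in probability.\qed

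\section{Proof of Proposition \ref{prop:poly}}\label{app:poly}
Put $g(x):=3x^2-1$. Then $\E[g(X_1)]=0$, $\E[g(X_1)^2]=4/5$, and
\[
\alpha:=\E|g(X_1)|=\frac4{3\sqrt3},\qquad\beta:=\E[\sign g(X_1)]=1-\frac2{\sqrt3}\ne0 .
\]
We have $f_u^{fo}=g(x)/2$ and $f_u^{tot}=f^c=g(x)t$. Each of these functionals has the sign of $g$ and satisfies $Q(|h|)=\alpha/2$. Both indices thus equal $1$, and for $h=f_u^{fo}$ we get $\sigma_h/D_c^2=(4/5)^2/\alpha^4-1=329/400$.

With bars denoting means over the inner sample, the errors $e:=\wh h-h$ are as follows:
\[
\begin{array}{c|c|c}
h&e&Q(e\sign h)\\\hline
\rule{0pt}{14pt}f_u^{fo}&g(x)\,(\overline U-\frac12)-\overline{gU}&\alpha\,(\overline U-\frac12)-\beta\,\overline{gU}\\[2pt]
f_u^{tot}&-\overline g\,t&-\beta\,\overline g/2\\[2pt]
f^c&-\overline{gU}&-\beta\,\overline{gU}
\end{array}
\]
In each case $\varepsilon:=\sup|e|=O_P(m_1^{-1/2})$. The identity $|h+e|=|h|+e\sign h$ holds where $|h|>\varepsilon$, and elsewhere its two sides differ by at most $2\varepsilon$. Since $h\neq0$ almost everywhere, $Q(|h|\le\varepsilon)\xrightarrow{P}0$. Hence
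\[
Q(|\wh h|)=\alpha/2+Q(e\sign h)+o_P(m_1^{-1/2}).
\]
Inserting this into $S_h^*=\big(Q(|\wh h|)/Q(|\wh{f^c}|)\big)^2$ gives, up to $o_P(m_1^{-1/2})$,
\[
S_h^*-1=4\,\big(\overline U-\tfrac12\big)\ \text{ for } h=f_u^{fo},\qquad
S_h^*-1=\frac{4\beta}{\alpha}\,\overline{g\,(U-\tfrac12)}\ \text{ for } h=f_u^{tot}.
\]
So $\sqrt{m_1}\,(S_h^*-1)$ has a centered normal limit, with variance $4/3$ in the first case and $16\beta^2/(15\alpha^2)>0$ in the second. Consequently $\sqrt m\,(S_h^*-1)\xrightarrow{P}0$ if and only if $m/m_1\to0$. Both assertions now follow from Proposition~\ref{prop:all}.\qed
\end{appendices}

\end{document}
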